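\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\newcommand{\SP}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Lo}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the characterization of spherically quasi-convex\\ quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the quadratic functions, with or without a linear term, that are spherically quasi-convex on an arbitrary open spherically convex subset of $\SP^{n-1}$, $n\ge3$. For nonconstant functions, quasi-convexity is shown to be equivalent to a pointwise eigenvalue inequality, and also to strict pseudo-convexity. For a quadratic form $\ip{Ax}{x}$ on the set cut out by a cone $\K$, the criterion takes the closed form $(\lambda_2I_n-A)\K\subseteq\K^*$, where $\lambda_2$ is the second smallest eigenvalue of $A$. On the spherical positive orthant this gives a polynomial time test, whereas the same problem with a linear term is proved to be co-NP-hard.
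\end{abstract}

\noindent{\bf Keywords:} Sphere, quasi-convexity, pseudo-convexity, quadratic function, copositivity.

\section{Introduction}

The purpose of this paper is to determine when a quadratic function
\begin{equation}\label{eq:f}
f(x):=\ip{Ax}{x}+2\ip{b}{x},\qquad A=A^\top\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
is spherically quasi-convex on $\C=\SP^{n-1}\cap\inte\K$, where $\K$ is a convex cone and $n\ge3$. For $b=0$ we write $q_A$ instead of $f$, and we denote the eigenvalues of $A$ by $\lambda_1\le\dots\le\lambda_n$. The question comes from optimization. The infimum of $q_A$ on $\C$ decides whether $A$ is $\K$-copositive, and minimizing $f$ on the sphere is the core of the trust region subproblem; see \cite{Hager}. In both problems one wants to know where local information guarantees global optimality.

The study of this question was begun by Ferreira, N\'emeth and Xiao \cite{FNX1}. Their main theorem \cite[Theorem~3]{FNX1} concerns $b=0$ and $\K=\R^n_+$. It says that $q_A$ is spherically quasi-convex if $\lambda_2I_n-A$ is copositive and $\lambda_1$ has a nonnegative eigenvector, and only if $A$ is a Z-matrix. They obtained exact criteria for diagonal matrices and for matrices with $\lambda_1<\lambda_2=\lambda_n$. In \cite{FNX2}, the work closest to ours, the same authors extended the sufficient condition to proper subdual cones and gave a partial characterization for the Lorentz cone. They also proved that, if $q_A$ is nonconstant and spherically quasi-convex, then $\lambda_1<\lambda_2$ and $q_A-\lambda_2$ does not change sign on $\C$ \cite[Proposition~4]{FNX2}. The stronger property of spherical convexity was studied in \cite{FN} for $b=0$ and by Bolton and N\'emeth \cite{BN} for arbitrary $b$. We know of no earlier characterization of spherical quasi-convexity for $b\neq0$.

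We obtain necessary and sufficient conditions for all $A$, $b$ and $\C$. Our main result, Theorem~\ref{th:main}, states that $f$ is spherically quasi-convex if and only if
\[
\ip{Ax+b}{x}\le\min\{\ip{Av}{v}:\ \|v\|=1,\ v\perp x,\ v\perp Ax+b\},\qquad\forall\,x\in\C,
\]
and that in this case $f$ is either constant or strictly pseudo-convex. For $b=0$, Theorem~\ref{th:hom} reduces the criterion to $(\lambda_2I_n-A)\K\subseteq\K^*$. It also shows that the sufficient condition of \cite{FNX1,FNX2} is necessary, and that no subduality is needed. In particular, $q_A$ is spherically quasi-convex on the spherical positive orthant exactly when all entries of $\lambda_2I_n-A$ are nonnegative. Unless $\mathrm{P}=\mathrm{NP}$, no efficient test of this kind exists for arbitrary $b$, since Theorem~\ref{th:red} turns every copositivity problem into a question of spherical quasi-convexity on the orthant.

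Some of the ideas have Euclidean precedents. The inequality above is the spherical form of the classical second order necessary condition for quasi-convexity. That condition is known to be sufficient when there are no critical points, but not in general \cite{Crouzeix,CF}. What is new in Theorem~\ref{th:main} is that quadratic functions on the sphere need no hypothesis at critical points, and that strictness is automatic. Theorem~\ref{th:hom} is a spherical counterpart of the theory of Martos, Ferland and Schaible \cite{Martos,Ferland,Schaible}, from which we take the use of quadratic cones and of the square root transformation.

Section~\ref{sec:basic} fixes the notation. General quadratic functions are treated in Section~\ref{sec:general}. Section~\ref{sec:hom} deals with the homogeneous ones, and Section~\ref{sec:orthant} specializes the results to the orthant and the Lorentz cone. Section~\ref{sec:compl} is about computational complexity, and Section~\ref{sec:final} contains closing comments.

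\section{Basic results}\label{sec:basic}

Let $\SP^{n-1}$ be the unit sphere of $\R^n$, let $e^1,\dots,e^n$ be the canonical basis and let $I_n$ be the identity matrix. The {\it dual} of a cone $\K$ is $\K^*:=\{z:\ip{z}{x}\ge0\ \forall x\in\K\}$. We will use the elementary fact
\begin{equation}\label{eq:dual}
x\in\inte\K,\quad z\in\K^*,\quad \ip{z}{x}=0\quad\Longrightarrow\quad z=0.
\end{equation}
A symmetric matrix $M$ is {\it $\K$-copositive} if $\ip{Mx}{x}\ge0$ on $\K$, and {\it copositive} if this holds for $\K=\R^n_+$. A {\it Z-matrix} has no positive entry off its diagonal.

A subset of $\SP^{n-1}$ is {\it spherically convex} if it contains every minimal geodesic segment with endpoints in it. A proper subset has this property exactly when the cone it spans is convex and pointed \cite{FIN}. Hence the following setting covers every nonempty open spherically convex set other than $\SP^{n-1}$. {\it Throughout the paper $n\ge3$, $\K\ne\R^n$ is a closed convex cone with nonempty interior, and $\C:=\SP^{n-1}\cap\inte\K$.} The cone $\K$ need not be pointed or subdual.

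The {\it gradient on the sphere} of a differentiable function $h$ is $\grad h(x):=(I_n-xx^\top)Dh(x)$, and $x$ is a {\it critical point} if $\grad h(x)=0$.

\begin{definition}
A function $h:\C\to\R$ is {\it (strictly) spherically convex} if it is (strictly) convex along every nontrivial minimal geodesic segment in $\C$. It is {\it spherically quasi-convex} if $h(z)\le\max\{h(x),h(y)\}$ whenever $x,y\in\C$ are distinct and $z$ is an inner point of the minimal geodesic segment joining them, and {\it strictly spherically quasi-convex} if this inequality is always strict. A differentiable $h$ is {\it strictly spherically pseudo-convex} if
\[
x,y\in\C,\quad x\ne y,\quad h(y)\le h(x)\quad\Longrightarrow\quad\ip{\grad h(x)}{y}<0.
\]
\end{definition}

The geodesic from $x$ to $y$ starts in the direction $y-\ip{x}{y}x$. Thus the last inequality says that the initial derivative of $h$ along it is negative.

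For the function \eqref{eq:f} and $x\in\SP^{n-1}$, define
\[
\mu(x):=\ip{Ax+b}{x},\qquad E_x:=\{x,\,Ax+b\}^\perp .
\]
Then $\grad f(x)=2(Ax+b-\mu(x)x)$. If $v\perp x$ is a unit vector and $\gamma(t)=\cos t\,x+\sin t\,v$, then
\begin{equation}\label{eq:der}
(f\circ\gamma)'(0)=2\ip{Ax+b}{v},\qquad (f\circ\gamma)''(0)=2\big(\ip{Av}{v}-\mu(x)\big).
\end{equation}
Since $f$ is real analytic on the sphere, it is constant on $\C$ if and only if $b=0$ and $A$ is a multiple of $I_n$. We fix orthonormal eigenvectors $v^1,\dots,v^n$ of $A$ corresponding to $\lambda_1\le\dots\le\lambda_n$.

\begin{remark}
By continuity, $f$ is spherically quasi-convex on a spherically convex set $\mathcal D\neq\SP^{n-1}$ if and only if it is so on the relative interior of $\mathcal D$. Hence our criteria for quasi-convexity apply to every such $\mathcal D$ whose linear span has dimension at least three, after compressing $A$ and projecting $b$ to that span.
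\end{remark}

\section{Spherically quasi-convex non-homogeneous quadratic functions}\label{sec:general}

The goal of this section is to prove that the spherical quasi-convexity of $f$ is equivalent to
\begin{equation}\label{eq:S}
\ip{Av}{v}\ge\mu(x)\|v\|^2,\qquad\forall\,x\in\C,\quad\forall\,v\in E_x.
\end{equation}
By \eqref{eq:der}, this condition says that along each geodesic in $\C$ the second derivative of $f$ is nonnegative wherever the first one vanishes. We need to show that all such stationary points are strict local minimizers, even when the second derivative is zero. The first lemma does so away from the critical points of $f$. The first half of its proof is the classical argument, cf.\ \cite{Crouzeix}, while the second half is specific to the sphere.

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:S}. Let $x\in\C$ satisfy $\grad f(x)\ne0$, let $v\in E_x$ be a unit vector and let $\gamma(t)=\cos t\,x+\sin t\,v$. Then $0$ is a strict local minimizer of $f\circ\gamma$.
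\end{lemma}

\begin{proof}
Put $w:=\grad f(x)/\|\grad f(x)\|$ and $c_0:=f(x)$. The vectors $x,v,w$ are orthonormal. Define
\[
p(s,z):=\frac{x+sv+zw}{\sqrt{1+s^2+z^2}},\qquad F:=f\circ p.
\]
The map $p$ sends straight lines to regular reparametrizations of geodesics, and a regular reparametrization does not change the sign of the second derivative at a stationary point. Thus, at all points near $(0,0)$, condition \eqref{eq:S} gives
\begin{equation}\label{eq:F}
\ip{DF}{h}=0\quad\Longrightarrow\quad\ip{D^2F\,h}{h}\ge0,\qquad\forall\,h\in\R^2.
\end{equation}
We have $F_s(0,0)=0$, and $F_z>0$ near $(0,0)$. By the implicit function theorem, for $(s,c)$ near $(0,c_0)$ the equation $F(s,z)=c$ has a unique small solution $z=\zeta(s,c)$. The function $\zeta$ is smooth and $\zeta(0,c_0)=\zeta_s(0,c_0)=0$. Differentiating the equation twice in $s$ and setting $h=(1,\zeta_s)$, we get
\[
\ip{DF}{h}=0,\qquad \ip{D^2F\,h}{h}+F_z\,\zeta_{ss}=0.
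\]
Hence \eqref{eq:F} yields $\zeta_{ss}\le0$ near $(0,c_0)$. It follows that $\zeta(s,c_0)\le0$, and so $F(s,0)\ge c_0$, for small $s$. Since $p(\tan t,0)=\gamma(t)$ for $|t|<\pi/2$, the point $0$ is a local minimizer of $f\circ\gamma$.

Suppose that it is not strict. Then the analytic function $f\circ\gamma$ is constant, so $\zeta(s,c_0)=0$ for small $s$. For each such $s$, the nonpositive function $c\mapsto\zeta_{ss}(s,c)$ vanishes at $c_0$, whence $\zeta_{ssc}(s,c_0)=0$. Therefore $\zeta_c(s,c_0)=\alpha+\beta s$ for some $\alpha,\beta\in\R$. On the other hand,
\[
F_z(s,0)\,\zeta_c(s,c_0)=1,\qquad F_z(\tan t,0)=2\cos t\,\ip{A\gamma(t)+b}{w}.
\]
Consequently
\[
2(\alpha\cos t+\beta\sin t)\,\ip{A\gamma(t)+b}{w}=1
\]
for small $t$, and by analyticity for all $t\in\R$. This is impossible, because $\alpha\cos t+\beta\sin t$ has a real zero.
\end{proof}

The second lemma handles the critical points. Here we use both that $f$ is quadratic and that $n\ge3$.

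\begin{lemma}\label{lem:crit}
Assume that $f$ is nonconstant and satisfies \eqref{eq:S}. Then every critical point $x\in\C$ is a strict local minimizer of $f$ on the sphere.
\end{lemma}

\begin{proof}
Let $B:=A-\mu(x)I_n$, so that $b=-Bx$. For $y\in\SP^{n-1}$ we have
\begin{equation}\label{eq:diff}
f(y)-f(x)=\ip{B(y-x)}{y-x}
\end{equation}
and $Ay+b=B(y-x)+\mu(x)y$. Thus \eqref{eq:S} becomes
\begin{equation}\label{eq:SB}
\ip{Bv}{v}\ge\ip{B(y-x)}{y}\,\|v\|^2,\qquad\forall\,y\in\C,\quad\forall\,v\in\{y,\,B(y-x)\}^\perp.
\end{equation}
Taking $y=x$, we see that the quadratic form of $B$ is positive semidefinite on $x^\perp$. If it is positive definite there, then by \eqref{eq:der} the Hessian of $f$ on the sphere is positive definite at $x$, and we are done. So assume that it is singular on $x^\perp$. For a unit vector $w\in x^\perp$ we write
\[
y_t:=\cos t\,x+\sin t\,w,\qquad w_t:=-\sin t\,x+\cos t\,w,
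\]
and we note that $y_t-x=2\sin(t/2)\,w_{t/2}$.

{\it Step 1: there is a unit vector $u\in x^\perp$ with $Bu=0$.}
If the form of $B$ vanishes on $x^\perp$, take a unit vector $u\in\{x,Bx\}^\perp$, which exists because $n\ge3$. Then $Bu$ is orthogonal to both $x^\perp$ and $x$, so $Bu=0$.

Otherwise, take a unit vector $u\in x^\perp$ with $\ip{Bu}{u}=0$. By semidefiniteness $Bu$ is orthogonal to $x^\perp$, that is, $Bu=\beta x$ for some $\beta\in\R$. Let $w\in x^\perp$ be any unit vector with $\ip{Bw}{w}>0$. For small $t$ define
\[
u_t:=u-\ip{u}{y_t}y_t,\qquad v_t:=u_t-\frac{\ip{Bw_{t/2}}{u_t}}{\ip{Bw_{t/2}}{w_t}}\,w_t .
\]
The curve $v_t$ is smooth, and $v_0=u$ because $\ip{Bw}{u}=0$. By construction $v_t$ is orthogonal to $y_t$ and to $B(y_t-x)$. Hence \eqref{eq:SB} shows that
\[
\psi(t):=\ip{Bv_t}{v_t}-\ip{B(y_t-x)}{y_t}\,\|v_t\|^2
\]
is nonnegative near $0$. As $\psi(0)=0$, we have $\psi'(0)=0$. Differentiating $\ip{v_t}{y_t}=0$ gives $\ip{\dot v_0}{x}=-\ip{u}{w}$, and so
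\[
0=\psi'(0)=2\ip{Bu}{\dot v_0}-\ip{Bw}{x}=-2\beta\ip{u}{w}-\ip{Bw}{x}.
\]
The admissible $w$ are the unit vectors of $x^\perp$ outside a proper subspace, so we may let $w\to u$. This gives $3\beta=0$, and hence $Bu=0$.

{\it Step 2: $Bx=\kappa x$ with $\kappa>0$.}
Let $\kappa:=\ip{Bx}{x}$, and now let $w$ be any unit vector in the nonzero subspace $\{x,u\}^\perp$. The vector $u$ is orthogonal to $y_t$ and to $B(y_t-x)$. Thus \eqref{eq:SB} shows that $\chi(t):=\ip{B(y_t-x)}{y_t}\le0$ near $0$. Since $\chi(0)=0$, we obtain
\[
\chi'(0)=\ip{Bx}{w}=0,\qquad \chi''(0)=2\ip{Bw}{w}-\kappa\le0 .
\]
The equality, together with $\ip{Bx}{u}=0$, gives $Bx=\kappa x$. The inequality gives $\kappa\ge2\ip{Bw}{w}\ge0$. If $\kappa=0$, then $Bx=Bu=0$ and the form of $B$ vanishes on $\{x,u\}^\perp$. In that case $B=0$ and $f$ is constant by \eqref{eq:diff}, contrary to the hypothesis. So $\kappa>0$.

Finally, write $y\in\SP^{n-1}\setminus\{x\}$ as $y=\ip{x}{y}x+z$ with $z\in x^\perp$. By \eqref{eq:diff} and Step~2,
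\[
f(y)-f(x)=\kappa(1-\ip{x}{y})^2+\ip{Bz}{z}>0. \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let the function $f:\C\to\R$ given by \eqref{eq:f} be nonconstant. Then the conditions below are equivalent:
\begin{enumerate}
\item[(i)] $f$ is spherically quasi-convex;
\item[(ii)] $\ip{Ax+b}{x}\le\min\{\ip{Av}{v}: v\in E_x,\ \|v\|=1\}$ for all $x\in\C$, that is, \eqref{eq:S} holds;
\item[(iii)] $f$ is strictly spherically pseudo-convex;
\item[(iv)] $f$ is strictly spherically quasi-convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): If \eqref{eq:S} fails at $x$, then by \eqref{eq:der} the restriction of $f$ to some geodesic has a strict local maximum at $x$. Since $\C$ is open, this contradicts (i).

(ii)$\Rightarrow$(iii): Let $x,y\in\C$ be distinct with $f(y)\le f(x)$. Let $\gamma$ be the unit speed geodesic whose restriction to $[0,L]$ is the minimal segment from $x$ to $y$, and put $\phi:=f\circ\gamma$. By Lemmas~\ref{lem:reg} and~\ref{lem:crit}, every zero of $\phi'$ in $[0,L]$ is a strict local minimizer of $\phi$. Suppose that $\phi'(0)\ge0$. Then $\phi(t)>\phi(0)\ge\phi(L)$ for small $t>0$, so $\phi$ attains its maximum over $[0,L]$ at an inner point. That point is a zero of $\phi'$ but not a strict local minimizer, a contradiction. Hence $\phi'(0)<0$.

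(iii)$\Rightarrow$(iv): Let $z$ be an inner point of the segment joining $x$ and $y$, and suppose that $f(z)\ge\max\{f(x),f(y)\}$. Then $\ip{\grad f(z)}{x}<0$ and $\ip{\grad f(z)}{y}<0$. As $z$ is a positive combination of $x$ and $y$, this contradicts $\ip{\grad f(z)}{z}=0$.

(iv)$\Rightarrow$(i): This is immediate.
\end{proof}

A constant $f$ satisfies both (i) and (ii), so these two conditions are equivalent for every $f$. In general, quasi-convexity only guarantees that strict local minimizers are global. For quadratic functions, item (iii) gives at once the following stronger property.

\begin{corollary}\label{cor:min}
Let $f$ be nonconstant and spherically quasi-convex on $\C$, and let $\mathcal D\subseteq\C$ be spherically convex. If $x\in\mathcal D$ satisfies the first order condition $\ip{\grad f(x)}{y}\ge0$ for all $y\in\mathcal D$, then $x$ is the unique global minimizer of $f$ on $\mathcal D$. In particular, $f$ has at most one critical point in $\C$.
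\end{corollary}

Next we derive a necessary condition and a sufficient condition that do not involve $E_x$.

\begin{corollary}\label{cor:ns}
\begin{enumerate}
\item[(a)] If $f$ is spherically quasi-convex, then $\mu\le\lambda_3$ on $\C$.
\item[(b)] Let $c,d\in\R$ be such that $\mu\le c$ and $f<c+d$ on $\C$, and such that
\[
H:=\begin{bmatrix}A-cI_n&b\\ b^\top&-d\end{bmatrix}
\]
has at most one negative eigenvalue, counting multiplicity. Then $f$ is spherically quasi-convex.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $E_x$ has codimension at most two, it contains a unit vector $v$ in the span of $v^1,v^2,v^3$. Then $\mu(x)\le\ip{Av}{v}\le\lambda_3$.

(b) Let $x\in\C$ and $v\in E_x$, and put $\hat x:=(x,1)$ and $\hat v:=(v,0)$. We have $\ip{H\hat x}{\hat x}=f(x)-c-d<0$ and $\ip{H\hat x}{\hat v}=0$. As $H$ is not negative definite on any plane, $\ip{H\hat v}{\hat v}\ge0$. Thus $\ip{Av}{v}\ge c\|v\|^2\ge\mu(x)\|v\|^2$, and Theorem~\ref{th:main} applies.
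\end{proof}

The following two examples show the limits of these results.

\begin{example}
Theorem~\ref{th:main} fails for $n=2$. On the half circle $x_1>0$, the function $2x_1-x_1^2=1-(1-x_1)^2$ satisfies \eqref{eq:S} but has a strict maximum at $e^1$. The theorem also fails for polynomials of higher degree when $n\ge3$. The cubic $(1/2-x_1)^3$ is spherically quasi-convex on the hemisphere $x_1>0$, yet its critical points with $x_1=1/2$ are not minimizers. Along any unit speed geodesic the quartic $-x_1^4$ has the form $-a^4\cos^4(t-t_0)$, so its second derivative is nonnegative at all stationary points. However, it is not spherically quasi-convex near any point with $x_1=0$.
\end{example}

\begin{example}
The bound $\lambda_3$ in Corollary~\ref{cor:ns}(a) is sharp. Let $A=\diag(0,0,1)$ and $b=(\beta,1,0)^\top$ with $0<\beta<1$. Then $\mu(e^1)=\beta$ and $E_{e^1}=\R e^3$, so the inequality in Theorem~\ref{th:main}(ii) is strict at $e^1$. Since $E_x$ varies continuously near $e^1$, the function $f$ is spherically quasi-convex on a small ball around $e^1$. Here $\mu(e^1)$ can be any number in $(\lambda_2,\lambda_3)$.
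\end{example}

\section{Spherically quasi-convex homogeneous quadratic functions}\label{sec:hom}

In this section we take $b=0$ and put the criterion in closed form. Define
\[
N:=\lambda_2I_n-A,\qquad \ell(x):=\sqrt{\lambda_2-\lambda_1}\,\ip{v^1}{x},\qquad T:=\sum_{i=3}^n\sqrt{\lambda_i-\lambda_2}\;v^i(v^i)^\top .
\]
The spectral decomposition of $A$ gives
\begin{equation}\label{eq:N}
\ip{Nx}{y}=\ell(x)\ell(y)-\ip{Tx}{Ty},\qquad\forall\,x,y\in\R^n.
\end{equation}
We also need the closed convex cone
\[
\Lo_A:=\{x\in\R^n:\ \ell(x)\ge\|Tx\|\},
\]
which appears in \cite{FNX2} as $\Lo_{\lambda_2}$. In the next theorem, the implication (iii)$\Rightarrow$(i) is due to \cite{FNX1} for the orthant and to \cite{FNX2} for proper subdual cones. The dimension count in the proof of (i)$\Rightarrow$(ii) is of the same kind as the one in \cite[Lemma~5]{FNX2}.

\begin{theorem}\label{th:hom}
Assume that $A$ is not a multiple of $I_n$. Then the conditions below are equivalent:
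\begin{enumerate}
\item[(i)] $q_A$ is spherically quasi-convex on $\C$;
\item[(ii)] $q_A(x)<\lambda_2$ for all $x\in\C$;
\item[(iii)] $\lambda_2I_n-A$ is $\K$-copositive and $\K^*$ contains an eigenvector of $A$ for $\lambda_1$;
\item[(iv)] $\K\subseteq\Lo_A$ or $\K\subseteq-\Lo_A$;
\item[(v)] $(\lambda_2I_n-A)\K\subseteq\K^*$;
\item[(vi)] $q_A\le\lambda_2$ on $\C$, and $-\sqrt{\lambda_2-q_A}$ is strictly spherically convex on $\C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Suppose that $q_A(x)>\lambda_2$ for some $x\in\C$, and let $B:=A-q_A(x)I_n$. Then $\ip{Bx}{x}=0$, and $B$ is negative definite on the plane spanned by $v^1$ and $v^2$. Choose $w\ne0$ in this plane with $\ip{Bx}{w}=0$, and put $v:=w-\ip{w}{x}x$. The vector $v$ is orthogonal to $x$ and $Bx$, so $v\in E_x$. Moreover $\ip{Bv}{v}=\ip{Bw}{w}<0$, which contradicts \eqref{eq:S}. Hence $q_A\le\lambda_2$ on $\C$. A point of $\C$ with $q_A(x)=\lambda_2$ would maximize $q_A$ on the open set $\C$. It would then be a critical point, and so the unique minimizer by Corollary~\ref{cor:min}, which is impossible.

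(ii)$\Rightarrow$(iii): The $\K$-copositivity of $N$ follows by homogeneity and continuity. By \eqref{eq:N}, the function $\ell$ has no zero on the connected set $\C$. Thus $v^1$ or $-v^1$ lies in $\K^*$.

(iii)$\Rightarrow$(iv): By \eqref{eq:N} we have $|\ell(x)|\ge\|Tx\|$ on $\K$. If $\lambda_1=\lambda_2$, then $\ell=0$, so $T$ vanishes on $\K$ and $N=0$, which is excluded. Hence $\lambda_1$ is simple, and $v^1$ or $-v^1$ lies in $\K^*$. Therefore $\ell$ does not change sign on $\K$, and (iv) follows.

(iv)$\Rightarrow$(v): For $x,y\in\K$ we have $\ell(x)\ell(y)\ge\|Tx\|\,\|Ty\|$. Thus $\ip{Nx}{y}\ge0$ by \eqref{eq:N} and the Cauchy--Schwarz inequality.

(v)$\Rightarrow$(ii): Let $x\in\C$. Then $\lambda_2-q_A(x)=\ip{Nx}{x}\ge0$. If equality holds, then $Nx=0$ by \eqref{eq:dual}. For every $y\in\K$ we then have $Ny\in\K^*$ and $\ip{Ny}{x}=0$, so $Ny=0$, again by \eqref{eq:dual}. This gives $N=0$, which is excluded.

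(ii)$\Rightarrow$(vi): Let $\gamma$ be a unit speed geodesic segment in $\C$, and let $g:=\sqrt{\ip{N\gamma}{\gamma}}>0$. Differentiating $g^2$ twice and using $\gamma''=-\gamma$, we find
\[
g^3(g''+g)=\ip{N\gamma}{\gamma}\ip{N\gamma'}{\gamma'}-\ip{N\gamma}{\gamma'}^2 .
\]
If the right hand side were positive, $N$ would be positive definite on a plane. This cannot happen, since $N$ is negative semidefinite on the hyperplane $(v^1)^\perp$. Hence $(-g)''\ge g>0$.

(vi)$\Rightarrow$(i): The function $q_A$ is an increasing function of $-\sqrt{\lambda_2-q_A}$, which is spherically convex.
\end{proof}

Item (iv) describes all the domains of quasi-convexity of a nonconstant $q_A$. If $\lambda_1=\lambda_2$, there is no open one. If $\lambda_1<\lambda_2$, there are exactly two maximal open ones, namely $\pm(\SP^{n-1}\cap\inte\Lo_A)$. Item (v) eliminates the copositivity test in (iii): it is bilinear, so it only has to be checked on generators. Since (i) and (v) both hold when $A$ is a multiple of $I_n$, we obtain the following statement for every symmetric $A$.

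\begin{corollary}\label{cor:gen}
Let $\K$ be the closed convex cone generated by a set $\mathcal G$. Then $q_A$ is spherically quasi-convex on $\C$ if and only if $\ip{Ax}{y}\le\lambda_2\ip{x}{y}$ for all $x,y\in\mathcal G$.
\end{corollary}

Another consequence is that minimizing a spherically quasi-convex $q_A$ is a convex conic program.

\begin{corollary}\label{cor:socp}
Let $q_A$ be nonconstant and spherically quasi-convex, and choose the sign of $v^1$ so that $\K\subseteq\Lo_A$. Then the minimum of $\ip{Ax}{x}$ on $\SP^{n-1}\cap\K$ equals $\lambda_2-\tau^2$, where
\[
\tau:=\max\left\{t:\ x\in\K,\ \|x\|\le1,\ \sqrt{t^2+\|Tx\|^2}\le\ell(x)\right\}.
\]
\end{corollary}

\begin{proof}
For fixed $x\in\K$, the largest feasible $t$ is $\sqrt{\ip{Nx}{x}}$ by \eqref{eq:N}. This quantity is nonnegative and positively homogeneous, so its maximum is attained with $\|x\|=1$.
\end{proof}

\subsection{The spherical positive orthant and the spherical Lorentz set}\label{sec:orthant}

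We first return to the setting of \cite[Theorem~3]{FNX1}. The three conditions below are items (i), (iii) and (iv) of that theorem, where (b)$\Rightarrow$(a) and (b)$\Rightarrow$(c) were proved.

\begin{corollary}\label{cor:orthant}
Let $\K=\R^n_+$ and let $A=(a_{ij})$ be any symmetric matrix. Then the conditions below are equivalent:
\begin{enumerate}
\item[(a)] $q_A$ is spherically quasi-convex;
\item[(b)] $\lambda_2I_n-A$ is copositive and $\lambda_1$ has a nonnegative eigenvector;
\item[(c)] $A$ is a Z-matrix and $a_{ii}\le\lambda_2$ for all $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
All three hold when $A$ is a multiple of $I_n$. Otherwise, use Theorem~\ref{th:hom}(iii), and Corollary~\ref{cor:gen} with $\mathcal G=\{e^1,\dots,e^n\}$.
\end{proof}

Now let $J:=\diag(1,-1,\dots,-1)$, and let $\Lo:=\{x:x_1\ge0,\ \ip{Jx}{x}\ge0\}$ be the {\it Lorentz cone}. It is self-dual. By the S-lemma \cite{PT}, a symmetric matrix $M$ is $\Lo$-copositive if and only if $M-\rho J$ is positive semidefinite for some $\rho\ge0$; see also \cite[Lemma~3]{FNX2}. Thus Theorem~\ref{th:hom}(iii) completes the partial characterization in \cite{FNX2} as follows.

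\begin{corollary}\label{cor:lorentz}
Let $\K=\Lo$. Then $q_A$ is spherically quasi-convex if and only if $\lambda_1$ has an eigenvector in $\Lo$ and $\lambda_2I_n-A-\rho J$ is positive semidefinite for some $\rho\ge0$.
\end{corollary}

\begin{example}
Let $A$ be the Laplacian matrix of a graph on $n$ vertices. It is a Z-matrix, so it passes the necessary test of \cite{FNX1}. By Corollary~\ref{cor:orthant}, $q_A$ is spherically quasi-convex on the spherical positive orthant exactly when the algebraic connectivity $\lambda_2$ is at least the maximum degree. This holds for the complete graph and fails for the path with three vertices. For $\K=\Lo$ and $A=\diag(\lambda_1,\dots,\lambda_n)$, Corollary~\ref{cor:lorentz} gives the exact condition $\lambda_1+\lambda_n\le2\lambda_2$.
\end{example}

\section{Recognizing spherically quasi-convex quadratic functions}\label{sec:compl}

In this section we examine whether the criterion of Theorem~\ref{th:main} can be reduced to an efficient test, as it was in Corollary~\ref{cor:orthant}. The next result shows that, once a linear term is allowed, spherical quasi-convexity on the orthant encodes copositivity. Its hypothesis can always be arranged by multiplying $M$ by a small positive number.

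\begin{theorem}\label{th:red}
Let $M\in\R^{k\times k}$ be symmetric with $I_k-M$ positive semidefinite. Let $n:=k+4$ and $\K:=\R^n_+$, let $\mathbf 1\in\R^{k+3}$ be the vector of ones, and put
\[
P:=\begin{bmatrix}I_k-M&0\\0&0\end{bmatrix}\in\R^{(k+3)\times(k+3)},\qquad
A:=\begin{bmatrix}2&\mathbf 1^\top\\ \mathbf 1&P\end{bmatrix},\qquad
b:=-2\begin{bmatrix}1\\ \mathbf 1\end{bmatrix}.
\]
Then $f$ is spherically quasi-convex on $\C$ if and only if $M$ is copositive.
\end{theorem}

\begin{proof}
Note that $M$ is copositive if and only if $I_{k+3}-P$ is. Write $x=(r,y)\in\R\times\R^{k+3}$ and $\sigma:=r+\ip{\mathbf 1}{y}$. Then $\ip{Ax}{x}=\ip{Py}{y}+2r\sigma$ and $\ip{b}{x}=-2\sigma$, so that
\begin{equation}\label{eq:mu}
\mu(x)=\ip{Py}{y}-2(1-r)\sigma,\qquad f(x)=\mu(x)-2\sigma .
\end{equation}

Assume that $M$ is copositive. For $x\in\C$ we have $0<r<1$, $\sigma\ge\|x\|=1$ and $\ip{Py}{y}\le\|y\|^2=1-r^2$. Hence \eqref{eq:mu} gives $\mu(x)\le-(1-r)^2\le0$ and $f(x)<0$. Take $c=d=0$ in Corollary~\ref{cor:ns}(b). The quadratic form of $H$ at $(x,t)\in\R^n\times\R$ equals
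\[
\ip{Py}{y}+2(r-2t)\sigma .
\]
It is nonnegative on the hyperplane $r=2t$, because $P$ is positive semidefinite. So $H$ has at most one negative eigenvalue, and $f$ is spherically quasi-convex.

Conversely, assume that $f$ is spherically quasi-convex. The quadratic form of $A$ vanishes on the span of $e^{n-2},e^{n-1},e^n$, so $\lambda_3\le0$ by the Courant--Fischer theorem. Corollary~\ref{cor:ns}(a) then gives $\mu\le0$ on $\C$. Let $z\in\R^{k+3}$ be a unit vector with positive entries, and take $y=\sqrt{1-r^2}\,z$ with $0<r<1$. By \eqref{eq:mu},
\[
\ip{Pz}{z}\le\frac{2\big(r+\sqrt{1-r^2}\,\ip{\mathbf 1}{z}\big)}{1+r}.
\]
Letting $r\to1$ we obtain $\ip{Pz}{z}\le1$. By continuity, $I_{k+3}-P$ is copositive.
\end{proof}

To draw the algorithmic conclusions we use three known facts.
\begin{enumerate}
\item[(F1)] Deciding whether a rational symmetric matrix is copositive is co-NP-complete \cite{MK}.
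\item[(F2)] For every fixed $j$, it can be decided in polynomial time whether $j$ polynomial equations of degree at most two, with rational coefficients and any number of unknowns, have a common real solution \cite{GP}.
\item[(F3)] If $(g_{ij})$ is the adjacency matrix of a graph with clique number $\omega$, then the maximum of $\sum_{i,j}g_{ij}p_ip_j$ over all probability vectors $p$ is $1-1/\omega$ \cite{MS}.
\end{enumerate}
The use of (F3) in hardness proofs is standard; it also underlies the Euclidean results of \cite{AOPT} on quartic polynomials.

\begin{theorem}\label{th:compl}
For rational data, the problem of deciding whether $f$ is spherically quasi-convex on $\C$ is
\begin{enumerate}
\item[(a)] solvable in polynomial time if $b=0$ and $\K$ is given by finitely many generators, in particular if $b=0$ and $\K=\R^n_+$;
\item[(b)] co-NP-hard if $\K=\R^n_+$, even when all entries of $b$ are equal;
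\item[(c)] solvable in polynomial time if $\K=\Lo$, for arbitrary $b$;
\item[(d)] co-NP-hard if $\K$ is the positive semidefinite cone in the space of symmetric matrices with the trace inner product, even when $b=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each inequality in Corollary~\ref{cor:gen} is either a sign test or a comparison of $\lambda_2$ with a rational number $c$. Such a comparison is decided by the inertia of $A-cI_n$, which symmetric Gaussian elimination computes in polynomial time.

(b) Given a rational symmetric matrix $(m_{ij})$, divide it by $1+\sum_{i,j}|m_{ij}|$ and apply Theorem~\ref{th:red} and (F1).

(c) By Theorem~\ref{th:main}, $f$ fails to be spherically quasi-convex exactly when there are $x,v\in\R^n$ with
\begin{gather*}
\|x\|^2=1,\qquad\|v\|^2=1,\qquad\ip{x}{v}=0,\qquad\ip{Ax+b}{v}=0,\\
x_1>0,\qquad\ip{Jx}{x}>0,\qquad\ip{Ax+b}{x}-\ip{Av}{v}>0 .
\end{gather*}
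Replace each strict inequality $h>0$ by the equations $h=s^2$ and $st=1$ in two new unknowns. The result is a system of ten equations of degree at most two, and (F2) applies.

(d) Let $(g_{ij})$ be the adjacency matrix of a graph with $m\ge3$ vertices and clique number $\omega$. Let $k\ge2$ be an integer and $\theta:=1-1/k$. On the symmetric $m\times m$ matrices consider
\[
q_A(X):=\sum_{i,j}g_{ij}X_{ij}^2-\theta(\tr X)^2 .
\]
The corresponding self-adjoint operator has the eigenvalue $-\theta m$ on $\R I_m$, vanishes on the diagonal matrices of trace zero, and has its eigenvalues in $\{0,1\}$ on the matrices with zero diagonal. Hence $\lambda_2=0$ and, with $v^1=I_m/\sqrt m$,
\[
\ell(X)=\sqrt\theta\,\tr X,\qquad \|TX\|^2=\sum_{i,j}g_{ij}X_{ij}^2 .
\]
The cone $\K$ is generated by the matrices $zz^\top$ with $\|z\|=1$, and $\ell(zz^\top)=\sqrt\theta>0$. Since $\Lo_A$ is a convex cone, Theorem~\ref{th:hom}(iv) shows that $q_A$ is spherically quasi-convex if and only if $\sum_{i,j}g_{ij}z_i^2z_j^2\le\theta$ for all unit vectors $z$. By (F3) this means $\omega\le k$, and deciding the latter is co-NP-hard.
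\end{proof}

\section{Final remarks}\label{sec:final}

Theorems~\ref{th:main} and~\ref{th:hom} close the gap between the necessary and the sufficient conditions of \cite{FNX1,FNX2}, and remove the restrictions to subdual cones and to homogeneous functions. Two questions about the case $b\ne0$ are left open. The first is whether a spherically quasi-convex $f$ always becomes spherically convex after a strictly increasing transformation, as it does for $b=0$ by Theorem~\ref{th:hom}(vi). The second is whether its minimization has an explicit conic formulation like that of Corollary~\ref{cor:socp}.

\end{document}
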